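# ShaRG: Shared Random Grids for Optimal Selection of Functional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A real response depends linearly on a few of $p$ random curves, and each curve can be measured, with noise, at only $n$ points per subject. We determine where to place these points and how many subjects are then needed to find the relevant curves. For bounded sparsity, the answer is sharp up to logarithmic factors among all sampling plans drawn before data collection. It allows correlated curves with unknown covariance and slopes that are only square-integrable. An optimal plan draws one random grid from which all subjects sample. For small $n$, it is polynomially better than every fixed grid and every plan that samples subjects independently. Two measurements per curve suffice even without any smoothness, a setting in which fixed and independent plans fail at every sample size. One measurement does not suffice.

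## 1 Introduction

Functional covariates are rarely recorded as functions. A diffusion scan probes each voxel along finitely many directions, and a longitudinal study sees each patient at a few visits. These measurements are noisy and costly, and the experimenter often decides where to take them.

Suppose that $Y=\sum_{j\in S}\langle f_j,g_j\rangle+\epsilon$, where $S$ is a small unknown subset of $\{1,\dots,p\}$. The FuSSO of Oliva et al. [1] estimates $S$ from $N$ subjects whose curves are observed on the grid $1/n,\dots,1$. Its guarantee requires $n\to\infty$, smooth curves and slopes, and eigenvalue and incoherence conditions. Yet its authors found in simulations that five points per curve were often enough, and they remarked that the points need not form a grid. This raises a basic question. How much data does selection require when the points are placed as well as possible?

Functional data theory usually considers two placements: a fixed common grid, and points drawn independently for each subject. We show that both can be far from optimal. Let $\Delta$ be the least increase in squared prediction error caused by omitting a relevant curve. Let $\gamma\ge0$ be the smoothness of the curves, and put $m=\Delta^{-1/(2\gamma+1)}$. Up to logarithmic factors, the optimal number of subjects for $n\ge2$ is

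$$
\mathcal N=\frac{m}{n^2\Delta^2}+\frac{\sqrt m}{n\Delta^2}+\frac{\sqrt m}{\Delta}. \tag{1}
$$

We prove three results.

- A shared random grid (ShaRG) attains (1), and no plan improves on it beyond logarithms.
- Without randomness shared between subjects, the factor $m$ in the first term becomes $\Delta^{-1/(2\gamma)}$. Sharing is thus worth half a derivative, and it is indispensable at $\gamma=0$.
- For bounded $n$, a convex selector with the FuSSO's group norm attains the optimal rate under a stronger margin condition.

## 2 Related Work

Selection among functional covariates has been studied further in [2–5]. These papers analyze particular penalized estimators and take the observation scheme as given. Cai and Yuan [6] compared common and independent sampling for mean estimation. Optimal rates for regression on discretely observed curves appear in [7, 8], again under prescribed sampling schemes. Ji and Müller [9] optimize measurement times using covariances estimated from pilot data. We know of no earlier minimax result for selection that also optimizes over sampling plans.

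Our upper bound uses several established ideas. The gain of half a derivative in randomized quadrature is due to Bakhvalov [10], and the case $\gamma=0$ is the random-features argument [11]. Multiplying two independent sketches of a covariate is a device from learning with partially observed attributes [12]. The last term of (1) has the usual form of a nonparametric testing rate, as in [13]. The positive semidefinite correction in the convex selector follows [14].

The main lower bound must defeat every allocation of points, including heavy replication at a few locations. It uses a tridiagonal chain familiar from optimization lower bounds [15], with an unknown rotation on each link. Related ideas appear in the estimation of explained variance [16], in Forrelation [17], and in the mixing of interleaved group products [18]. The lower bound for independent plans uses information percolation [19, 20].

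## 3 Model

Let $f_1,\dots,f_p$ be centered, jointly measurable random functions on $[0,1]$, and let

$$
Y=\mu+\epsilon,\qquad \mu=\sum_{j\in S}\int_0^1 f_jg_j .
$$

For $N$ independent subjects we observe $Y_i$ and

$$
y_{ijk}=f_j^{(i)}(t_{ijk})+\xi_{ijk},\qquad j\le p,\quad k\le n,
$$

where the $\xi_{ijk}$ are independent standard normal errors.

A **plan** is any distribution for the array $(t_{ijk})$. The array is drawn independently of the subjects and errors, and the selector sees it. A plan is **independent** if the subarrays for different subjects are independent. This includes every deterministic placement.

**The ShaRG plan.** Divide $[0,1]$ into $\lceil C_0m\rceil$ equal cells. In each cell, place $r=\lceil\gamma\rceil$ equally spaced interior nodes and one uniformly random node. Call all the nodes $x_1,\dots,x_M$, so that $M\asymp m$. This grid is drawn once. Each subject then receives $n$ independent uniform indices $a_k\in\{1,\dots,M\}$, and all of that subject's curves are measured at the points $x_{a_k}$.

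Condition on the grid and suppress the subject index. With $n'=\lfloor n/2\rfloor$ and coordinate vectors $e_a$, define

$$
X_j=\frac1{\sqrt M}\big(f_j(x_a)\big)_{a\le M},\qquad
\hat X_j=\frac{\sqrt M}{n'}\sum_{k\le n'}y_{jk}e_{a_k}.
$$

Form $\hat X_j'$ from the next $n'$ measurements, and stack over $j$. Given the curves and $Y$, the sketches $\hat X,\hat X'$ are independent and both have mean $X$.

**The selector.** Put $\lambda=\Delta/(200C_1^2)$, where $C_0,C_1$ come from Lemma 1. Define

$$
A=\mathbb EXX^T+\lambda I,\qquad
\mathcal R(b)=\mathbb E(\mu-X^Tb)^2+\lambda\|b\|^2 .
$$

Let $b_T$ minimize $\mathcal R$ over vectors supported on the curves in $T$. Writing $\|b\|_A^2=b^TAb$, we have for $T\subseteq U$

$$
\mathcal R(b_T)-\mathcal R(b_U)=\|b_U-b_T\|_A^2. \tag{2}
$$

We test whether this gap is large for every pair with $|T|\le s$ and $|U\setminus T|\le s$, where $s$ bounds the sparsity. Subjects are used in batches of size $N_0$.

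1. From one batch, let $\hat A$ be $\lambda I$ plus the symmetric part of the average of $\hat X\hat X'^T$.
2. For each $J\in\{T,U\}$, start at $b^0=0$ and take $k_0$ steps on the coordinates in $J$, each with a fresh batch:
$$
b^{k+1}=b^k+\hat A_{JJ}^{-1}\Big[\frac1{N_0}\sum_i\hat X_{i,J}\big(Y_i-\hat X_i'^Tb^k\big)-\lambda b^k\Big]. \tag{3}
$$
3. Let $\delta$ be the output for $U$ minus the output for $T$. Obtain a second copy $\delta'$ from fresh batches and the same $\hat A$. Set $\hat G=\delta^T\hat A\delta'$, or zero if an inverse does not exist.

Repeat these steps on $\lceil C\log p\rceil$ disjoint samples, keeping the same grid, and take the median of $\hat G$ for each pair. Let $\hat S$ be a smallest $T$ whose medians are all at most $\Delta/4$.

**Extensions.** The search above takes polynomial time for fixed $s$. There is also a convex version. Let $\hat\Sigma$ and $\hat c$ be the sample averages of $\hat X\hat X'^T$ and $\hat XY$. Choose $\tilde\Sigma\succeq0$ to minimize $\max_{j,k}\|\tilde\Sigma_{jk}-\hat\Sigma_{jk}\|_{\rm op}$, and solve

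$$
\min\Big\{b^T\tilde\Sigma b-2\hat c^Tb:\ \sum_j\|b_j\|\le C_1\Big\}. \tag{4}
$$

Select $j$ if imposing $b_j=0$ raises this minimum by more than $\Delta/2$.

For $\gamma=0$, both upper bounds also hold when $[0,1]$ is replaced by any probability space, such as the sphere of diffusion directions. The nodes are then drawn independently from that space.

## 4 Theory

### 4.1 Assumptions

Fix $\gamma\ge0$, $\kappa\ge1$ and $2\le s\le p$. Let $\mathcal H_T$ be the closed linear span in $L_2(\mathbb P)$ of all values $f_j(t)$ with $j\in T$. The class $\mathcal P(\Delta)$ consists of the models that satisfy the following.

**(A1)** For all $j,t$, $\|f_j(t)\|_{L_2}\le1$. If $\gamma>0$, each curve has $r-1$ mean-square derivatives and

$$
\|f_j^{(r-1)}(t)-f_j^{(r-1)}(t')\|_{L_2}\le|t-t'|^{\gamma-r+1}.
$$

**(A2)** We have $\sum_j\|g_j\|_2\le1$, $\mathbb E\epsilon^2\le1$ and $\mathbb E\epsilon f_j(t)=0$. Every finite linear combination $Z$ of $Y$ and curve values satisfies $\|Z\|_{L_k}\le\kappa\sqrt k\|Z\|_{L_2}$ for $k\ge2$.

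**(A3)** We have $|S|\le s$, and $\operatorname{dist}^2(\mu,\mathcal H_T)\ge\Delta$ whenever $|T|\le s$ and $T\not\supseteq S$.

Condition (A3) is the usual identifiability margin for subset selection. No eigenvalue or incoherence condition is added to it.

Let $N^*$ be the least $N$ for which some plan and selector satisfy $\sup_{\mathcal P(\Delta)}\mathbb P(\hat S\ne S)\le1/4$. Define $N^{\rm ind}$ in the same way using only independent plans.

Put $\Lambda=\log(e/\Delta)$. Constants $c,C$ depend only on $\gamma,\kappa,s$, and $\Delta$ is smaller than a constant of this kind. The notation $o(1)$ refers to $\Delta\to0$.

### 4.2 Sparsistency

**Theorem 1.** *For every $n\ge2$,*

$$
\Lambda^{-C}\mathcal N\ \le\ N^*\ \le\ C\Lambda^4(\log p)\,\mathcal N,
$$

*and ShaRG attains the upper bound. For $n=1$, $N^*=\infty$. The lower bounds hold even for jointly Gaussian curves with an independent Gaussian error $\epsilon$.*

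A majority vote over $R$ independent runs, each with its own grid, has error at most $e^{-R/8}$. Any diverging multiple of the upper bound therefore gives $\mathbb P(\hat S=S)\to1$.

**Theorem 2.** *If $\gamma>0$ and $2\le n\le\sqrt m$, then*

$$
\Lambda^{-C}\frac{\Delta^{-1/(2\gamma)}}{n^2\Delta^2}\ \le\ N^{\rm ind}\ \le\ C\Lambda^4(\log p)\frac{\Delta^{-1/(2\gamma)}}{n^2\Delta^2}.
$$

*If $\gamma=0$, then $N^{\rm ind}=\infty$ for every $n$.*

**Theorem 3.** *Replace (A3) by $\operatorname{dist}^2(\mu,\mathcal H_{\{1,\dots,p\}\setminus\{j\}})\ge\Delta$ for all $j\in S$, with no bound on $|S|$. Use the ShaRG plan with $n=2$ and*

$$
N=\lceil Cm\Delta^{-2}\log^2(ep/\Delta)\rceil,
$$

*where $C$ depends only on $\gamma,\kappa$. Then the convex selector (4) errs with probability at most $1/4$. The lower bounds of Theorems 1 and 2 also hold for this class.*

#### 4.2.1 Lemmata

The four lemmas below are proved in the Supplemental Materials. Call a grid **good** if some $b^*$ supported on $S$ satisfies

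$$
\sum_j\|b_j^*\|\le C_1,\qquad \mathbb E(\mu-X^Tb^*)^2\le\Delta/200.
$$

On a good grid, $\mathcal R(b^*)\le\Delta/100$.

**Lemma 1.** *For suitable $C_0,C_1$ depending only on $\gamma$, the shared random grid is good with probability at least $0.9$. If $\gamma>0$, the grid with $\lceil C_0\Delta^{-1/(2\gamma)}\rceil$ cells and no random nodes is good.*

**Lemma 2.** *Fix the grid and restrict all vectors and matrices to a set $U$ of at most $2s$ curves. Put $D=M|U|$ and $\omega=1+1/(n\lambda)$. For fixed $v,b$ and $z\in\{0,1\}$,*

$$
\mathbb E\big[(v^T\hat X)^2(zY-b^T\hat X')^2\big]\le C\omega\|v\|_A^2\Big(\mathbb E(zY-b^TX)^2+\frac{\|b\|^2}{n}\Big). \tag{5}
$$

*If $N_0\ge C\omega^2D\log^3(eN_0)$, then $\frac34A\preceq\hat A\preceq\frac54A$ with probability at least $0.99$.*

The lower bounds use the following **chain model**. Let $q=2L+1$ with $L\ge2$. Divide $[0,1]$ into $q$ layers, each consisting of $d$ cells of width $h=1/(qd)$. Fix a nonzero smooth bump $0\le\varphi\le1$ supported in $(0,1)$, and let $\varphi_{lk}$ be its rescaling to cell $k$ of layer $l$. Put $\alpha=c_1h^\gamma$.

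Let $V_1,\dots,V_q$ be $d\times d_0$ matrices whose rows have norm at most one and which satisfy $V_l^TV_l=\varrho I$. Fix $v\in\mathbb R^{d_0}$ and $\chi=e_1\pm e_q\in\mathbb R^q$. Each subject has independent variables $Y\sim N(0,1)$ and $Z_0,\dots,Z_q\sim N(0,I_{d_0})$. Set

$$
F_l=V_l\big(Z_l-Z_{l-1}+\chi_lvY\big), \tag{6}
$$

$$
f_1=\alpha\sum_{l\ne L+1}\sum_kF_{lk}\varphi_{lk},\qquad
f_2=\alpha\sum_kF_{L+1,k}\varphi_{L+1,k}.
$$

All other curves are zero.

**Lemma 3.** *For sufficiently small $c_1,c_2\le1$, the chain model belongs to $\mathcal P(\Delta)$ whenever*

$$
9q\Delta\le\|v\|^2\le c_2\alpha^2h\varrho/q. \tag{7}
$$

*Its support is $\{1,2\}$ for the plus sign and $\{1\}$ for the minus sign.*

The relevance of the second curve thus depends on the relative sign of the two ends of the chain. The next lemma shows that partial knowledge of each link does not let us compare the ends.

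**Lemma 4.** *There are absolute constants $c_0,C>0$ with the following property. Let $L\ge C\log d$. Let $Q_1,H_1,\dots,Q_L,H_L$ be independent orthogonal $d\times d$ matrices. Suppose that each $H_l$ is Haar distributed and each $Q_l$ has density at most $e^{c_0d^2}$ with respect to Haar measure.*

*Fix $w$ with $\|w\|\le2d$. Independently, let $G\sim N(0,I_d)$ and let $u$ be uniform on the unit sphere. Then, uniformly as $d\to\infty$,*

$$
\mathbb E_H\operatorname{TV}\Big(\operatorname{Law}(Q_LH_L\cdots Q_1H_1w+G\mid H),\ \operatorname{Law}(\|w\|u+G)\Big)\to0.
$$

#### 4.2.2 Proof of Theorem 1

**Proposition 1.** *Fix a good grid of either kind in Lemma 1. Take $k_0=\lceil C\Lambda\rceil$ and*

$$
N_0=\big\lceil C\Lambda^3\big(\omega^2M+\omega\sqrt M/\Delta\big)\big\rceil.
$$

*Then $\mathbb P(\hat S\ne S)\le0.1$.*

*Proof.* Fix $T\subseteq U$, and condition on an $\hat A$ satisfying the conclusion of Lemma 2. Put $\bar\Delta=\max\{\Delta,\mathcal R(b_T)\}$. For $J\in\{T,U\}$, the error $z^k=A_{JJ}^{1/2}(b^k-b_J)$ of (3) satisfies

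$$
z^{k+1}=Pz^k+\nu^k,\qquad P=I-A_{JJ}^{1/2}\hat A_{JJ}^{-1}A_{JJ}^{1/2}.
$$

Here $\|P\|_{\rm op}\le1/3$, $\|z^0\|^2\le\mathcal R(0)\le1$, and the $\nu^k$ are martingale differences.

For $b$ supported on $J$,

$$
\mathbb E(Y-b^TX)^2+\|b\|^2/n\le1+\omega\mathcal R(b_J)+\omega\|b-b_J\|_A^2.
$$

Since $\mathcal R(b_J)\le\bar\Delta$ and $\omega\le C/\Delta$, inequality (5) gives

$$
\operatorname{Cov}(\nu^k\mid\text{past})\preceq\frac{C_2\omega}{N_0}\Big(\frac{\bar\Delta}\Delta+\omega\|z^k\|^2\Big)I. \tag{8}
$$

Our choice of $N_0$ ensures $C_2\omega^2D/N_0\le1/9$. Taking traces yields

$$
\mathbb E\|z^{k+1}\|^2\le\tfrac29\,\mathbb E\|z^k\|^2+\frac{\bar\Delta}{9\omega\Delta},
$$

so $\omega\mathbb E\|z^k\|^2\le\omega4^{-k}+\bar\Delta/\Delta$. Substitute this in (8) and sum the covariances of the increments with weights $9^{-(k_0-1-k)}$. Because $4^{k_0}\ge\omega$, we obtain

$$
\|\mathbb Ez^{k_0}\|\le3^{-k_0}\le\frac{\sqrt\Delta}{20},\qquad
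\operatorname{Cov}(z^{k_0})\preceq\tau I,\qquad \tau=\frac{C\omega\bar\Delta}{N_0\Delta}.
$$

Consequently $\bar\delta=\mathbb E\delta$ is within $0.1\sqrt\Delta$ of $b_U-b_T$ in the $A$-norm, and $\operatorname{Cov}(A_{UU}^{1/2}\delta)\preceq2\tau I$. By (2), $\|\bar\delta\|_A\le1.1\sqrt{\bar\Delta}$. Independence of the two copies gives

$$
\mathbb E\hat G=\bar\delta^T\hat A\bar\delta,\qquad
\operatorname{Var}\hat G\le C(\tau\bar\Delta+D\tau^2)\le(\bar\Delta/50)^2.
$$

The last step uses $N_0\ge C\omega\sqrt M/\Delta$. Two cases matter.

- If $T\supseteq S$, then $\bar\Delta=\Delta$ and the gap (2) is at most $\Delta/100$. Hence $\mathbb E\hat G\le0.05\Delta$ for every $U$.
- If $T\not\supseteq S$ and $U=T\cup S$, then (A3) gives $\bar\Delta=\mathcal R(b_T)$. The gap is at least $0.99\bar\Delta$, so $\mathbb E\hat G\ge0.59\bar\Delta$.

By Chebyshev's inequality and Lemma 2, comparison with $\Delta/4$ errs with probability at most $0.02$ in either case. There are at most $(p+1)^{2s}$ pairs. Hoeffding's inequality therefore makes all these median comparisons correct with probability at least $0.9$. On that event $S$ passes, and every passing set contains $S$. ∎

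For the random grid, $M\asymp m\le1/\Delta$, so $\omega^2M+\omega\sqrt M/\Delta\le C\mathcal N$. The selector uses $O(k_0N_0\log p)$ subjects. Together with Lemma 1, this proves the upper bound.

**A prior for the lower bound.** Take the chain model with $L=\lceil C_3\Lambda\rceil$, where $C_3$ is large. Set $d_0=d$ and $\varrho=1$. Let $d$ be the largest integer for which $c_2\alpha^2h\ge36q^2\Delta$. Draw the $V_l$ independently from Haar measure, and draw $v\sim N(0,\theta^2I)$. The parameters satisfy

$$
m\Lambda^{-C}\le d\le m,\qquad \alpha^2\asymp q^3d\Delta,\qquad \theta^2:=18q\Delta/d. \tag{9}
$$

Condition (7) holds with probability $1-o(1)$. Let $\mathbb P_\pm$ be the laws of the data under the two signs, averaged over this prior. A selector with error at most $1/4$ forces

$$
\operatorname{TV}(\mathbb P_+,\mathbb P_-)\ge\tfrac12-o(1). \tag{10}
$$

**A more informative experiment.** Fix any plan, and condition on the points and the responses. These are independent of the parameters and have the same law under both signs. Put

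$$
O_l=V_{l+1}V_l^T,\qquad x=V_1v/\theta,\qquad W=O_{q-1}\cdots O_1.
$$

The $O_l$ are independent Haar matrices, $x\sim N(0,I)$ is independent of them, and $V_qv=\theta Wx$.

Each $F_l$ is a sum of two pieces. Link $l$, for $1\le l<q$, contributes $V_lZ_l$ to layer $l$ and $-O_lV_lZ_l$ to layer $l+1$. The two end pieces are $\theta Yx-V_1Z_0$ and $\pm\theta YWx+V_qZ_q$. Split each measurement error into two independent $N(0,1/2)$ terms, and reveal the two noisy pieces separately.

For subject $i$ and cell $(l,k)$, let $\pi_{ilk}=2\alpha^2\sum_t\varphi_{lk}(t)^2$, where the sum runs over measurements of the curve containing that layer. Put $\rho_{ilk}=\pi_{ilk}/(1+\pi_{ilk})$. The measurements of a coordinate $z$ of one piece reduce by sufficiency to $\sqrt{\rho_{ilk}}\,z+N(0,1-\rho_{ilk})$. Whatever the plan,

$$
\rho_{ilk}\le\frac{2n}{2n+1},\qquad \sum_k\rho_{ilk}\le\bar n:=\min\{2\alpha^2n,d\}. \tag{11}
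$$

Given the parameters, the revealed data form independent blocks.

- The block $\mathcal D_l$ for link $l$ contains, for each subject, two standard normal vectors. They are jointly Gaussian with cross-covariance
$$
\Gamma_{il}=-\operatorname{diag}(\rho_{i,l+1})^{1/2}\,O_l\,\operatorname{diag}(\rho_{il})^{1/2}.
$$
- The end blocks reduce to $\sqrt{\beta_k}\,x_k+N(0,1)$ and $\pm\sqrt{\beta_k'}\,(Wx)_k+N(0,1)$ for $k\le d$. Here $\beta_k=\theta^2\sum_iY_i^2\rho_{i1k}$, and $\beta_k'$ is defined likewise from layer $q$.

By (11), both $\sum_k\beta_k$ and $\sum_k\beta_k'$ have unconditional expectation at most $\theta^2N\bar n$.

We will use the fact that a jointly Gaussian pair with standard marginals and cross-covariance $\Gamma$ has Kullback–Leibler divergence

$$
-\tfrac12\log\det(I-\Gamma\Gamma^T) \tag{12}
$$

from an independent standard pair.

**Proposition 2.** *Inequality (10) requires*

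$$
N\ge\Lambda^{-C}\Big(\frac{\sqrt m}{n\Delta^2}+\frac{\sqrt m}{\Delta}\Big).
$$

*Proof.* Reveal every $O_l$. Only the end blocks now carry information about the sign. After integrating out $x$ and standardizing, they have cross-covariance $\pm\Gamma$, where

$$
\|\Gamma\|_F^2\le\sum_{k,k'}\beta_k'\beta_{k'}W_{kk'}^2.
$$

If $\|\Gamma\|_F\le1/2$, then (12) is at most $\|\Gamma\|_F^2$. Pinsker's inequality then bounds the distance between the two laws by $2\|\Gamma\|_F$. That bound is trivial otherwise. Since $\mathbb EW_{kk'}^2=1/d$, Cauchy–Schwarz gives

$$
\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le2\theta^2N\bar n/\sqrt d.
$$

Now substitute (9) and (11). ∎

**Proposition 3.** *If $n\le\sqrt m$, inequality (10) requires $N\ge\Lambda^{-C}m/(n\Delta)^2$. If $n=1$, it fails for every $N$.*

*Proof.* Suppose $N\le c_4d^3/(q^2\alpha^4n^2)$, where $c_4$ is small. By (9), it suffices to contradict (10) under this assumption.

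For $0\le t<1$ we have $-\log(1-t)\le t\,(1-\log(1-t))$. Hence (11) bounds the divergence (12) for $\Gamma_{il}$ by $Cq\|\Gamma_{il}\|_F^2$. Also, $\mathbb E\|\Gamma_{il}\|_F^2\le(2\alpha^2n)^2/d$. Mutual information is at most the average divergence from any fixed reference law, so

$$
I(O_l;\mathcal D_l)\le CqN\alpha^4n^2/d\le Cc_4d^2/q. \tag{13}
$$

Reveal $x$ and the odd-numbered matrices $O_{2l-1}$. Given also the link blocks, the even-numbered matrices are independent. Their posterior laws depend only on their own blocks, and so are independent of $x$ and the odd-numbered matrices.

Let $\nu$ be one such posterior, with density $\phi$ relative to Haar measure. We have

$$
\mathbb E_\nu(\log\phi)_+\le\operatorname{KL}(\nu\,\|\,\text{Haar})+1.
$$

Remove the mass on $\{\phi>e^{c_0d^2}/2\}$ and redistribute it according to Haar measure. The new density is at most $e^{c_0d^2}$. By Markov's inequality and (13), doing this for all $L$ posteriors costs at most $Cc_4+o(1)$ in expected total variation.

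Our bound on $N$ and (9) give $\theta^2N\bar n=o(d)$. Thus, with probability $1-o(1)$, every $\beta_k'$ is at most $d$ and $\|x\|\le2\sqrt d$. On this event the right end block can be simulated from $\pm\sqrt d\,Wx+G$, with $G\sim N(0,I)$. The left end block adds nothing once $x$ is known.

Apply Lemma 4 with $H_l=O_{2l-1}$, $Q_l=O_{2l}$ and $w=\pm\sqrt d\,x$. Both signs give the same approximating law. Hence $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le Cc_4+o(1)$, which contradicts (10).

Finally, let $n=1$. Layers 1 and 2 belong to the same curve, so no subject is measured in both. Thus $\Gamma_{i1}=0$, and $\mathcal D_1$ is independent of $O_1$. Replacing $O_1$ by $-O_1$ preserves the prior and exchanges the two signs. Therefore $\mathbb P_+=\mathbb P_-$. ∎

For $n>\sqrt m$, the first term of (1) is smaller than the second. Propositions 2 and 3 thus complete the proof of Theorem 1. ∎

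#### 4.2.3 Proof of Theorem 2

**Upper bound.** Apply Proposition 1 to the deterministic grid of Lemma 1. The resulting plan is independent, and $M\asymp\Delta^{-1/(2\gamma)}$. For $n\le\sqrt m$,

$$
\omega^2M+\omega\sqrt M/\Delta\le CM/(n\Delta)^2.
$$

**Lower bound for $\gamma>0$.** We use the following theorem of Abbe and Boix-Adserà [19]. Let the vertices of a finite graph carry independent uniform signs $\sigma_u$. On each edge $e=uv$, observe $w_e=a_e\sigma_u\sigma_v+N(0,1)$, with independent errors. Then, for any vertices $o,o'$,

$$
\mathbb E\big[\mathbb E(\sigma_o\sigma_{o'}\mid w)^2\big]\le\mathbb P(o\text{ is connected to }o'), \tag{14}
$$

where edge $e$ is retained independently with probability $\mathbb E\tanh^2(a_ew_e)$. This probability is at most $\min\{1,a_e^2(1+a_e^2)\}\le2a_e^2$.

Fix an independent plan. Take the chain model with $L=\lceil C_3\Lambda\rceil$, $d_0=1$ and $v^2=9q\Delta$. Let $d$ be the largest even integer with $c_2\alpha^2\ge18q^3\Delta$. Then

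$$
\alpha^2\asymp q^3\Delta,\qquad d\asymp q^{-1}(q^3\Delta)^{-1/(2\gamma)}.
$$

In each layer, call **light** the $d/2$ cells with the smallest expected numbers of measurements. Each has expectation at most $2Nn/d$. Let $V_l$ have independent uniform signs on the light cells and zeros elsewhere. Then $\varrho=d/2$ and (7) holds. Draw the sign of $v$ and the sign in $\chi$ uniformly as well.

Suppose $N\le c_5d/(\Lambda^2\alpha^4n^2)$, with $c_5$ small. Subjects contribute independently to the count in each cell, and each contributes at most $n$. By Bernstein's inequality, with probability $1-o(1)$ every light cell receives at most $C(Nn/d+n\Lambda)$ measurements. With the same probability, all $Z_{il}^2\le C\Lambda$.

Reveal the magnitudes $|Z_{il}|$, and condition on them, the points and the responses. Split each measurement error into three equal-variance independent parts, and reveal the three terms of (6) separately. After merging repeated observations by sufficiency, the data have the form required by (14). The graph has three kinds of vertices:

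- the light cells, carrying the signs $V_{lk}$;
- the pairs $(i,l)$, carrying $\operatorname{sign}Z_{il}$ and adjacent only to cells in layers $l$ and $l+1$;
- two terminals, carrying $\operatorname{sign}(\chi_1v)$ and $\operatorname{sign}(\chi_qv)$ and adjacent to the first and last layers respectively.

The product of the terminal signs determines the support.

Each measurement adds at most $C\Lambda\alpha^2$ to the bound on the retention probability of an edge between a cell and a pair. Thus the total weight of all two-step moves from a cell, through a pair, to a cell is at most

$$
C\Lambda^2\alpha^4\,(Nn/d+n\Lambda)\,n\le\tfrac12.
$$

Here we used the bound on $N$ and $n^2\le1/\Delta$. A path between the terminals needs at least $q-1$ such moves. Summing over paths bounds the right side of (14) by $d\,2^{2-q}=o(1)$.

The total variation distance between the two hypotheses is $\mathbb E|\mathbb E(\sigma_o\sigma_{o'}\mid w)|$, so it is also $o(1)$. Selection therefore fails, which proves the stated lower bound.

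**The case $\gamma=0$.** Divide $[0,1]$ into an even number $d$ of equal cells. For $j=1,2$, let $\sigma_j(t)$ take independent uniform signs on the $d/2$ cells where curve $j$ has the smallest expected measurement counts, and let it vanish elsewhere.

Give each subject independent uniform signs $z_1,z_2$ and an independent standard normal $\epsilon$. Put $f_j=z_j\sigma_j$, set the other curves to zero, and let

$$
Y=\langle f_J,\sigma_J\rangle+\epsilon=z_J/2+\epsilon,\qquad J\in\{1,2\}.
$$

Both models belong to $\mathcal P(1/4)$. By independence of the plan, the probability that two subjects measure the same nonzero cell of one curve is at most $4(Nn)^2/d$. If this does not happen, the observed products $z_{ij}\sigma_j(\text{cell})$ are independent signs, independent of the responses. The data then have the same law for both values of $J$. Let $d\to\infty$. ∎

#### 4.2.4 Proof of Theorem 3

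We use the matrix moment inequality of [21, Theorem A.1], after symmetrization and dilation. Let $\bar Z$ be the average of $N$ independent copies of a $D_1\times D_2$ matrix $Z$. Put $\sigma^2=\max\{\|\mathbb EZZ^T\|_{\rm op},\|\mathbb EZ^TZ\|_{\rm op}\}$. For $k\ge2+\log(N(D_1+D_2))$,

$$
\big\|\,\|\bar Z-\mathbb EZ\|_{\rm op}\big\|_{L_k}\le C\Big(\sigma\sqrt{k/N}+\frac kN\big\|\,\|Z\|_{\rm op}\big\|_{L_k}\Big). \tag{15}
$$

For $n=2$, each sketch $\hat X_j$ is $\sqrt M$ times one measurement times a uniformly chosen coordinate vector. For $Z=\hat X_j\hat X_{j'}'^T$ or $Z=\hat X_jY$, assumptions (A1) and (A2) therefore give $\sigma^2\le CM$ and $\|\,\|Z\|_{\rm op}\|_{L_k}\le CkM$.

Take $k\asymp\log(pNM)$. By (15) and a union bound, with probability at least $0.9$ all blocks of $\hat\Sigma-\mathbb EXX^T$ and $\hat c-\mathbb EXY$ have norm at most

$$
\eta=C\big(\sqrt{kM/N}+k^2M/N\big).
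$$

Since $\mathbb EXX^T\succeq0$, the block errors of $\tilde\Sigma$ are at most $2\eta$. Throughout the feasible set, the objective in (4) then differs from $\mathbb E(\mu-X^Tb)^2-\mathbb E\mu^2$ by at most $2\eta(C_1^2+C_1)\le\Delta/10$.

On a good grid, imposing $b_j=0$ consequently raises the minimum by at most $0.21\Delta$ for $j\notin S$. It raises the minimum by at least $0.79\Delta$ for $j\in S$. Lemma 1 completes the upper bound.

Every lower-bound model above has only two nonzero curves, so it also satisfies the stronger margin condition. ∎

## 5 Examples

The table gives the number of subjects needed with two measurements per curve, omitting logarithms.

| Curves | Best independent plan | ShaRG (optimal) |
|---|---|---|
| No smoothness, $\gamma=0$ | impossible | $\Delta^{-3}$ |
| Brownian regularity, $\gamma=1/2$ | $\Delta^{-3}$ | $\Delta^{-5/2}$ |
| Lipschitz, $\gamma=1$ | $\Delta^{-5/2}$ | $\Delta^{-7/3}$ |
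| $\gamma=2$ | $\Delta^{-9/4}$ | $\Delta^{-11/5}$ |

Formula (1) also shows how to spend a measurement budget. Up to logarithms, the total count $Nn$ per covariate is minimized throughout $\sqrt m\le n\le1/\Delta$, where it equals $\sqrt m/\Delta^2$. Below this range, doubling $n$ divides the rate by about four. Above it, further measurements do not improve the rate.

## 6 Conclusion

We have determined, up to logarithms, the sample size needed to select functional covariates under the best sampling plan. One random grid shared by all subjects is optimal, and for small $n$ sharing cannot be replaced by any fixed or independent placement.

The results concern random sub-Gaussian curves and slopes bounded in $L_2$. Smoother slopes may give different rates. The lower bounds do not cover sequential plans that react to earlier observations. The exact logarithmic factors and the optimal dependence on growing $s$ remain open.

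## Supplemental Materials

### Proof of Lemma 1

Let there be $m'$ cells. On each cell $I$, let $\Pi f$ be the polynomial interpolant at its $r$ deterministic nodes, with $\Pi f=0$ if $r=0$. The Lagrange polynomials are bounded by a constant. Apply Taylor's theorem to $t\mapsto\mathbb E[Zf(t)]$ for $\|Z\|_{L_2}\le1$. By (A1), this gives

$$
\sup_t\|f(t)-\Pi f(t)\|_{L_2}\le Cm'^{-\gamma}.
$$

Let $u_I$ be the random node in $I$, and define

$$
\mathcal Q(f,g)=\int g\,\Pi f+\frac1{m'}\sum_Ig(u_I)(f-\Pi f)(u_I).
$$

As a function of the nodes, its error is a sum of independent centered elements of $L_2(\mathbb P)$. Hence

$$
\mathbb E_u\|\mathcal Q(f,g)-\langle f,g\rangle\|_{L_2}^2\le Cm'^{-2\gamma-1}\|g\|_2^2.
$$

The rule is linear in the grid values. Each weight in cell $I$ has magnitude at most $C(\int_I|g|+|g(u_I)|/m')$. Thus $\mathcal Q(f_j,g_j)=X_j^Tb_j^*$, with $\mathbb E_u\|b_j^*\|^2\le C\|g_j\|_2^2$.

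Take square roots, sum over $j$, and apply Markov's inequality twice. With probability at least $0.9$,

$$
\sum_j\|b_j^*\|\le C_1,\qquad \|\mu-X^Tb^*\|_{L_2}\le Cm'^{-\gamma-1/2}.
$$

A sufficiently large $C_0$ proves the first claim. For the second, use only $\int g\,\Pi f$, whose error is at most $Cm'^{-\gamma}\|g\|_2$.

For $\gamma=0$ on a general probability space, the same bounds hold for $M^{-1}\sum_ag(x_a)f(x_a)$ with independent nodes. ∎

### Proof of Lemma 2

Given the curves, $v^T\hat X$ is an average of $n'$ independent terms. Therefore

$$
\mathbb E[(v^T\hat X)^2\mid f]\le(v^TX)^2+\frac1{n'}\sum_a\Big[\Big(\sum_jv_{ja}f_j(x_a)\Big)^2+\sum_jv_{ja}^2\Big].
$$

By Minkowski's inequality, (A1) and (A2), the right side has $L_2$ norm at most

$$
C\big(\mathbb E(v^TX)^2+\|v\|^2/n\big)\le C\omega\|v\|_A^2.
$$

The same calculation applies to $zY-b^T\hat X'$, conditionally on $(f,Y)$. Conditional independence and Cauchy–Schwarz prove (5).

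Now put $Z=A^{-1/2}\hat X\hat X'^TA^{-1/2}$. Apply (5) with $z=0$, summing over the columns $b$ of $A^{-1/2}$. This gives $\sigma^2\le C\omega^2D$ in (15).

Assumption (A2) gives $\|\,\|A^{-1/2}X\|\,\|_{L_k}\le C\sqrt{kD}$. Conditional symmetrization and Khintchine's inequality give

$$
\big\|\,\|\hat X-X\|\,\big\|_{L_k}\le\frac{C\sqrt{kM}}{n'}\Big\|\Big(\sum_{j\in U}\sum_{a\le n'}y_{ja}^2\Big)^{1/2}\Big\|_{L_k}\le Ck\sqrt{D/n}.
$$

Since $A\succeq\lambda I$, it follows that $\|\,\|A^{-1/2}\hat X\|\,\|_{L_k}\le Ck\sqrt{\omega D}$. Hence $\|\,\|Z\|_{\rm op}\|_{L_k}\le Ck^2\omega D$.

Use (15) with $k\asymp\log(eN_0)$, followed by Markov's inequality. With probability at least $0.99$, we obtain $\|A^{-1/2}(\hat A-A)A^{-1/2}\|_{\rm op}\le1/4$. ∎

### Proof of Lemma 3

Since $\varrho\le d$, condition (7) implies $a:=\|v\|^2\le1$. Thus $\mathbb EF_{lk}^2\le3$. The bumps have disjoint supports, so (A1) holds for small $c_1$.

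The model is jointly Gaussian. It therefore satisfies the moment condition in (A2). Moreover, $\epsilon=Y-\mathbb E(Y\mid F)$ is independent of the curves and has variance at most one.

Put $\tilde F_l=V_l^TF_l/\varrho$, which carries the same information as $F_l$. Given $Y$, the vector $\tilde F$ has mean $(\chi\otimes v)Y$ and covariance $K\otimes I$. Here $K$ has diagonal entries $2$ and adjacent off-diagonal entries $-1$. For a set $J$ of layers, Gaussian conditioning gives

$$
\operatorname{Var}(Y\mid F_J)=\frac1{1+a\eta_J},\qquad \eta_J=\chi_J^TK_{JJ}^{-1}\chi_J.
$$

With $\eta$ the value for all layers and $w=K^{-1}\chi$, it also gives

$$
\mu=\frac1{1+a\eta}\sum_lw_l\,v^T\tilde F_l.
$$

For the plus sign, $w_l=1$ and $\eta=2$. For the minus sign, $w_l=1-l/(L+1)$ and $\eta=2L/(L+1)$. In the latter case $w_{L+1}=0$, so $\mu$ does not use curve 2.

We have $F_{lk}=\langle f_j,\varphi_{lk}\rangle/(\alpha h\|\varphi\|_2^2)$ for the curve $j$ containing layer $l$. Since $|w_l|\le1$, this represents $\mu$ by slopes satisfying

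$$
\|g_1\|_2^2+\|g_2\|_2^2\le\frac{qa}{\varrho\alpha^2h\|\varphi\|_2^2}\le\frac12
$$

for small $c_2$. This completes (A2).

Omitting curve 1 leaves only the middle layer, for which $\eta_J=0$. Omitting curve 2 leaves two paths of length $L$, for which $\eta_J=2L/(L+1)$. In each case where the omitted curve is relevant, $\eta-\eta_J\ge1/q$. The squared distance in (A3) is therefore at least

$$
\frac1{1+a\eta_J}-\frac1{1+a\eta}\ge\frac a{9q}\ge\Delta.\qquad∎
$$

### Proof of Lemma 4

We use standard facts about spherical harmonics [22]. Let $\mathcal Y_k$ be the space of degree-$k$ harmonics on the unit sphere, with uniform probability measure. Its dimension is $n_k\le d^k$, and the orthogonal group acts on it by an irreducible representation $\pi_k$. Its reproducing kernel is $n_kP_k(y^Ty')$, where

$$
P_k(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^k
$$

and $\zeta$ is one coordinate of a uniform point on $S^{d-2}$. In particular, $|P_k|\le1$ and

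$$
|P_k(t)|\le4^{-k}+\mathbb P(|\zeta|>1/6)\qquad\text{for }|t|\le1/6. \tag{16}
$$

**One link.** Let $Q,Q'$ be independent copies of $Q_l$. Concentration on the two components of the orthogonal group [23] gives $\mathbb P(|\operatorname{tr}H|>d/12)\le2e^{-cd^2}$ for Haar $H$. Taking $c_0=c/2$, the density bound implies

$$
\mathbb P\big(|\operatorname{tr}Q^TQ'|>d/12\big)\le2e^{-c_0d^2}.
$$

The function $u\mapsto u^TQ^TQ'u$ is 2-Lipschitz on the sphere and has mean $\operatorname{tr}(Q^TQ')/d$. Spherical concentration and (16) yield, for large $d$ and an absolute $c'>0$,

$$
\frac{\|\mathbb E\pi_k(Q)\|_F^2}{n_k}=\frac{\mathbb E\operatorname{tr}\pi_k(Q^TQ')}{n_k}=\mathbb EP_k(u^TQ^TQ'u)\le4^{-k}+e^{-c'd}. \tag{17}
$$

**The chain.** We may assume $w\ne0$. Let $y=Q_LH_L\cdots Q_1H_1w/\|w\|$, and let

$$
\psi_k=\mathbb E\big[n_kP_k(\langle\cdot,y\rangle)\mid H\big]\in\mathcal Y_k
$$

be the degree-$k$ component of its conditional law. The component of the initial point mass has squared norm $n_k$. Each link applies the operator $(\mathbb E\pi_k(Q_l))\,\pi_k(H_l)$.

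By Schur's lemma, for every fixed operator $B$ and every $\psi\in\mathcal Y_k$,

$$
\mathbb E\|B\pi_k(H_l)\psi\|^2=\|B\|_F^2\,\|\psi\|^2/n_k.
$$

Iterating and using (17) gives

$$
\mathbb E_H\|\psi_k\|^2\le n_k(4^{-k}+e^{-c'd})^L\le n_k\big(2^{-kL}+(2e^{-c'd})^L\big),\qquad k\ge1. \tag{18}
$$

**The added noise.** The radius $R$ of $\|w\|y+G$ is independent of $y$ and is at most $3d$ with probability $1-o(1)$. Given $R$ and $y$, its direction $z$ has density proportional to $\exp(\|w\|R\,z^Ty)$.

For $R\le3d$ and large $d$, we have $\|w\|R\le d^3$. The cap $\{z:\|z-y\|\le d^{-3}\}$ has measure at least $(3d^3)^{-d}$, by the usual covering bound. The density is therefore at most $e(3d^3)^d\le d^{4d}$.

This kernel acts on $\mathcal Y_k$ by a scalar $\theta_k$ with $|\theta_k|\le1$. Parseval's identity gives $\sum_kn_k\theta_k^2\le d^{4d}$. By (18), the expected chi-square divergence of the direction from uniform, given $R$, is

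$$
\sum_{k\ge1}\theta_k^2\,\mathbb E_H\|\psi_k\|^2\le\sum_{k\ge1}(d\,2^{-L})^k+d^{4d}(2e^{-c'd})^L.
$$

Both terms tend to zero when $L\ge C\log d$ with $C$ large. The vector $\|w\|u+G$ has the same radial law and an independent uniform direction. The total variation bound follows. ∎
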